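\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotic transformations and reversibility of multi-state quantum boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the resource theory of asymmetric distinguishability, one pair of quantum states is converted to another, the first state approximately and the second exactly, at a rate equal to a ratio of relative entropies. This paper treats boxes with any finite number of states, of which some (the signals) are reproduced with vanishing error and the others (the references) exactly. The systems are finite dimensional, the references have full rank, and the states of the initial box are distinct. Nothing is assumed to commute. We prove that the optimal rate is the smaller of two numbers: the zero-error rate for the references alone, which we do not evaluate in general, and an infimum of ratios of single-copy relative entropies between a signal and a matrix mean of the references. The second number is the optimal rate when protocols may abort on the references, and the strong converse holds in both settings. We then determine exactly when two boxes of distinct states are reversibly interconvertible. In addition to the relative entropies, a reversible transformation conserves the expectation of every nested commutator of the logarithms of the references. These conservation laws are sufficient if aborting is allowed. If it is not, the only further condition is that suitable tensor powers of the references be exactly interconvertible. As a consequence, already for two references, no countable family of boxes is a universal reversible currency.
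\end{abstract}

\maketitle

\section{Introduction}

An experiment that looks for a signal usually has to guard against more than one background. When its data are processed, a small distortion of the signal is harmless. A small distortion of a background is not, since the evidence for the signal consists precisely of events that are very rare under the backgrounds. It is therefore natural to ask what can be done to quantum data if the signal may be changed slightly while every background has to be reproduced exactly.

For one signal $\rho$ and one background, or \textit{reference}, $\sigma$, the answer is given by the resource theory of asymmetric distinguishability, proposed by Matsumoto \cite{Mats10} and developed by Wang and Wilde \cite{WW19}. Many copies of the box $(\rho,\sigma)$ can be converted to copies of $(\tau,\omega)$ at the optimal rate \cite{WW19,BST19}
\begin{equation}
\frac{D(\rho\Vert\sigma)}{D(\tau\Vert\omega)},\qquad D(\rho\Vert\sigma):=\Tr[\rho(\log\rho-\log\sigma)].\label{eq:pair}
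\end{equation}
The proof passes through a classical currency. One measures the initial box to obtain bits of asymmetric distinguishability, and one spends these bits to prepare the final box. Since neither step loses anything, the theory is reversible.

Wang and Wilde proposed extending the theory to boxes of more than two states. Besides the statistical motivation above, there is a thermodynamic one. If the references are the Gibbs states of several candidate Hamiltonians, then the extension describes a device that has to respect equilibrium without knowing which Hamiltonian is the true one. In both readings the basic questions are the same. What replaces \eqref{eq:pair}? Which transformations can be undone? Is there still a currency?

The difficulty lies in references that do not commute with each other. One cannot pinch with respect to all of them at once, and we will see that passing through a classical box generally loses part of the resource. An optimal protocol therefore has to go directly from the initial box to the final one. The purpose of this paper is to construct such protocols and to identify the quantities that they conserve.

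\section{Main results}

Throughout, systems are finite dimensional, a box has finitely many states, and its references have full rank. The signals may have any rank. We call a box \textit{nondegenerate} if its states are pairwise distinct. Our findings are as follows:

\begin{enumerate}
\item We consider first \textit{heralded} protocols, which may abort when the input is a reference. For a nondegenerate initial box, the optimal rate is
\begin{equation}
\Gamma=\inf_{i,a}\frac{D_a(\rho_i\Vert\bs)}{D_a(\tau_i\Vert\bo)}.
\end{equation}
Here $i$ labels the signals, $a$ is a way of placing the references around the unit circle, and $D_a$ is the relative entropy with respect to the resulting matrix mean. Each term involves one copy of each box (Theorem~\ref{thm:rate}).

\item For channels that reproduce every reference exactly, and again for a nondegenerate initial box, the optimal rate is $\min\{R_0,\Gamma\}$, where $R_0$ is the zero-error rate for the references alone. Thus there is no trade-off between the two requirements. The error decays exponentially below the optimal rate, and an exponential strong converse holds (Theorem~\ref{thm:rate}).

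\item We characterize reversibility for nondegenerate boxes in both settings. The conserved quantities are the relative entropies $D(\rho_i\Vert\sigma_j)$ and the expectations of the nested commutators of $\log\sigma_1,\ldots,\log\sigma_k$. The criterion consists of finitely many conditions, and it involves neither $R_0$ nor an optimization over means (Theorem~\ref{thm:rev}).

\item If the logarithms of the references generate a Lie algebra containing $\mathfrak{su}(d)$, then no two different signals are reversibly interconvertible over these references (Corollary~\ref{cor:same}). With two references, no countable family of boxes can take over the role of the bit of asymmetric distinguishability (Corollary~\ref{cor:currency}).
\end{enumerate}

We do not evaluate $R_0$ in general. It belongs to the separate problem of exact comparison of experiments; see \cite{MPST21,FFHT24} for commuting states and \cite{Roy26} for the additive monotones of quantum pairs. It equals one when the two boxes have the same $k\geq2$ distinct references, and it is infinite when the final references all coincide.

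The closest earlier work on multi-state boxes is that of Bunth and Vrana \cite{BV20,BV21}, building on the relative submajorization of Renes \cite{Ren16}. They ask that the output dominate the target signal up to a subexponential factor, rather than approximate it in trace distance. They solve that problem for commuting references. For noncommuting references they obtain necessary conditions from divergences between a signal and a geometric mean of the references, and our converse uses the same idea. Such means also bound the exponents of composite hypothesis testing \cite{MSW22,FMVW25}, for which a regularized formula was given in \cite{BBH21}. That task corresponds to a final box whose references all coincide, whereas our concern is a general final box. Resource theories of unlabeled sets of states are studied in \cite{Partial25,ZF26}.

The circle means below come from prediction theory and complex interpolation \cite{WM57,CCRSW82}. Roy \cite{Roy26} recently used them to classify additive R\'enyi divergences and multiplicative matrix means, with arguments that also involve analytic discs and the amplification of a success probability. That work shows that the order of the arcs can detect transposition, and that these divergences determine a pair of states up to mutual simulation. Proposition~\ref{prop:rigid} below is a statement of the latter kind for tuples. Our proofs do not depend on these classifications. Other borrowed techniques are credited where they appear, and the proofs of the two theorems are in the appendices.

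\section{Resource theory of multi-state boxes}

A \textit{box} on a system $A$ is a list
\begin{equation}
x=(\rho_1,\ldots,\rho_l;\bs),\qquad\bs=(\sigma_1,\ldots,\sigma_k),
\end{equation}
of $l\geq1$ states called signals and $k\geq1$ positive definite states called references. We write $y=(\tau_1,\ldots,\tau_l;\bo)$ for a second box, on a system $B$, with the same $l$ and $k$. Operations on tuples act componentwise, and logarithms are natural.

An $(n,m,\varepsilon)$ \textit{protocol} from $x$ to $y$ is a quantum channel $\mathcal{N}$ such that, for all $i$ and $j$,
\begin{equation}
\tfrac12\left\Vert\mathcal{N}(\rho_i^{\otimes n})-\tau_i^{\otimes m}\right\Vert_1\leq\varepsilon,\qquad\mathcal{N}(\sigma_j^{\otimes n})=\omega_j^{\otimes m}.
\end{equation}
For $k=l=1$ this is the definition of \cite{WW19}. A \textit{heralded} $(n,m,\varepsilon)$ \textit{protocol} is a completely positive, trace non-increasing map $\Phi$ such that
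\begin{equation}
\Tr\!\left[\left(\tau_i^{\otimes m}-\Phi(\rho_i^{\otimes n})\right)_+\right]\leq\varepsilon,\qquad\Phi(\sigma_j^{\otimes n})\leq\omega_j^{\otimes m},\label{eq:heralded}
\end{equation}
where $(\cdot)_+$ is the positive part. The missing trace is the probability of aborting. When an abort flag is included in the output, the first quantity in \eqref{eq:heralded} is the normalized trace distance to the target. The second condition says that someone who is told $j$ after an abort can finish the transformation exactly. Every protocol is a heralded protocol.

The rate $R(x\to y)$ is the supremum of all $R$ for which there are $(n,\lfloor nR\rfloor,\varepsilon_n)$ protocols, for all large $n$, with $\varepsilon_n\to0$. The heralded rate $R_h(x\to y)$ is defined in the same way. The zero-error rate for the references is
\begin{equation}
R_0(\bs\to\bo):=\sup\left\{m/n:\mathcal{E}(\bs^{\otimes n})=\bo^{\otimes m}\text{ for some channel }\mathcal{E}\right\}.
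\end{equation}

\subsection{Relative entropies with several references}

By a \textit{mean} we understand a rule $F$ that assigns a positive definite matrix $F(\bX)$ to each $k$-tuple $\bX$ of positive definite matrices of the same size, in every dimension, with the following properties:
\begin{itemize}
\item[(M1)] If $V^\dag V\leq I$ and $V^\dag X_jV\leq Y_j$ for all $j$, then $V^\dag F(\bX)V\leq F(\bY)$. Here $V$ may be rectangular.
\item[(M2)] $F(\bX\otimes\bY)=F(\bX)\otimes F(\bY)$ and $F(\bX\oplus\bY)=F(\bX)\oplus F(\bY)$.
\item[(M3)] On scalars, $F(x_1,\ldots,x_k)=\prod_jx_j^{\theta_j}$, with $\theta_j\geq0$ and total weight $\theta:=\sum_j\theta_j\in(0,1]$.
\end{itemize}
Each mean gives a relative entropy that is additive under tensor products:
\begin{equation}
D_F(\rho\Vert\bs):=D\big(\rho\,\Vert\,F(\bs)^{1/\theta}\big)=-S(\rho)-\frac1\theta\Tr[\rho\log F(\bs)],
\end{equation}
where $S$ is the von Neumann entropy. In Appendix~\ref{app:converse} we show that it is non-negative and obeys data processing.

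A \textit{pattern} is a measurable function $a$ from the unit circle $\mathbb{T}$ to $\{0,1,\ldots,k\}$ that is not zero almost everywhere. Put $X_0:=I$. By the Wiener--Masani theorem, there is a holomorphic matrix function $K$ on the unit disc, bounded and with bounded inverse, whose boundary values satisfy $K(z)K(z)^\dag=X_{a(z)}$. The \textit{circle mean} is
\begin{equation}
G_a(\bX):=K(0)K(0)^\dag.\label{eq:circle}
\end{equation}
It is a mean, and $\theta_j$ is the normalized length of the set $\{a=j\}$ (Appendix~\ref{app:background}). We abbreviate $D_a:=D_{G_a}$.

The constant pattern $a\equiv j$ gives $D(\rho\Vert\sigma_j)$. If the references commute, then every $D_a$ is a convex combination of these $k$ numbers. In general, $D_a$ also depends on how the labels are arranged around the circle.

\subsection{Asymptotic box transformations}

Define
\begin{equation}
\Gamma(x\to y):=\inf_{i,a}\frac{D_a(\rho_i\Vert\bs)}{D_a(\tau_i\Vert\bo)},\label{eq:Gamma}
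\end{equation}
where a ratio with zero denominator counts as $+\infty$.

\begin{theorem}\label{thm:rate}
Let $x$ and $y$ be boxes, with $x$ nondegenerate. Then
\begin{align}
R_h(x\to y)&=\Gamma(x\to y),\\
R(x\to y)&=\min\{R_0(\bs\to\bo),\,\Gamma(x\to y)\}.
\end{align}
In both cases, every smaller rate is achievable with an error exponentially small in $n$. For each $R>\Gamma(x\to y)$, there is $\gamma>0$ such that every heralded $(n,m,\varepsilon)$ protocol with $m\geq nR$ has $\varepsilon\geq1-e^{-\gamma n}$. The infimum in \eqref{eq:Gamma} is unchanged if it is taken over all means.
\end{theorem}

No protocol at all has $m/n>R_0$, and so the strong converse holds for $R$ as well as for $R_h$. For $k=l=1$, we have $R_0=\infty$ and recover \eqref{eq:pair}. If the references commute within each box, then $\Gamma=\min_{i,j}D(\rho_i\Vert\sigma_j)/D(\tau_i\Vert\omega_j)$.

The converse, in Appendix~\ref{app:converse}, follows the route of \cite{WW19} through a pseudo-continuity inequality. For achievability, we treat the two boxes together as the single object
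\begin{equation}
\big(\rho\otimes\tau^T;\ \sigma_1\otimes\omega_1^{-T},\ldots,\sigma_k\otimes\omega_k^{-T}\big),
\end{equation}
where $-T$ denotes the inverse transpose. Appendix~\ref{app:spectrum} finds a subspace that carries almost all of the tensor power of its signal and on which the tensor powers of all its references are small. In Appendix~\ref{app:direct}, we project the Choi operator of a naive test-and-prepare map onto this subspace, which gives an optimal heralded protocol. We then run this protocol block by block. At the first abort we repair one block and switch to an optimal zero-error channel. The resulting sum telescopes, so that every reference is reproduced exactly.

\subsection{Reversible transformations}

We say that $x$ and $y$ are \textit{reversible at rate} $r\in(0,\infty)$ if $R(x\to y)\geq r$ and $R(y\to x)\geq1/r$. \textit{Heralded reversibility} is the same notion with $R_h$. For a sequence $w=(j_1,\ldots,j_s)$ of length $s\geq2$, define the nested commutator
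\begin{equation}
C_w(\bs):=[\log\sigma_{j_1},[\log\sigma_{j_2},\ldots,[\log\sigma_{j_{s-1}},\log\sigma_{j_s}]\cdots]].
\end{equation}
Its expectation in a signal is additive under tensor products of boxes.

\begin{theorem}\label{thm:rev}
Let $x$ and $y$ be nondegenerate boxes in dimensions $d_A$ and $d_B$, and let $r\in(0,\infty)$.

(a) The boxes are heralded reversible at rate $r$ if and only if, for all $i$, $j$, and $w$,
\begin{align}
D(\rho_i\Vert\sigma_j)&=r\,D(\tau_i\Vert\omega_j),\label{eq:cons1}\\
\Tr[\rho_iC_w(\bs)]&=r\Tr[\tau_iC_w(\bo)].\label{eq:cons2}
\end{align}
It suffices to check sequences $w$ of length at most $d_A^2+d_B^2+1$. These conditions are necessary even for degenerate boxes.

(b) Let $k\geq2$. The boxes are reversible at rate $r$ if and only if \eqref{eq:cons1} and \eqref{eq:cons2} hold, $r$ is rational, and, with $r=p/q$ in lowest terms, there are channels taking $\bs^{\otimes q}$ to $\bo^{\otimes p}$ and $\bo^{\otimes p}$ to $\bs^{\otimes q}$.
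\end{theorem}

For $k=1$, the two notions of reversibility agree by Theorem~\ref{thm:rate}, and all of the commutators vanish. This is why one number describes a pair of states. The commutators enter for $k\geq2$ because the logarithms of all means of $\bs$ span exactly the Lie algebra generated by the $\log\sigma_j$. We prove this in Appendix~\ref{app:lie} and deduce the theorem in Appendix~\ref{app:rev}.

\subsection{Second laws and the absence of a currency}

Suppose first that the references stay fixed, as they do in the thermodynamic reading.

\begin{corollary}\label{cor:same}
Let $k\geq2$, and let $x=(\rho;\bs)$ and $y=(\tau;\bs)$ be nondegenerate. Then $R(x\to y)=\min\{1,\Gamma(x\to y)\}$. In particular, the rate equals one if and only if $D_a(\rho\Vert\bs)\geq D_a(\tau\Vert\bs)$ for every pattern $a$. If the Lie algebra generated by the $\mathrm{i}\log\sigma_j$ contains $\mathfrak{su}(d_A)$, then $x$ and $y$ are reversible only when $\rho=\tau$.
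\end{corollary}

\begin{proof}
Data processing for $D(\sigma_1\Vert\sigma_2)>0$ gives $R_0=1$. This proves the formula, and it shows that reversibility can occur only at $r=1$. Under the last hypothesis, the $C_w(\bs)$ span all traceless matrices, so that \eqref{eq:cons2} gives $\rho=\tau$.
\end{proof}

The last conclusion uses only the necessity of \eqref{eq:cons2}, and so it also holds if a signal equals a reference. Its hypothesis is satisfied by any two noncommuting qubit references. As an example, take them to be real matrices, let $\rho$ be a state that is not real, and let $\tau=\rho^T$. Complex conjugation of protocols shows that the rates in the two directions are equal, and so both are strictly below one. Yet $\rho$ and $\tau$ have the same relative entropy to every real positive definite matrix, including all mixtures and all iterated two-variable geometric means of the references. With a single reference, transposition is free at vanishing error, by \eqref{eq:pair}.

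Theorem~\ref{thm:rev} also shows that a box with a nonzero commutator expectation cannot be exchanged reversibly for any box with commuting references. Allowing quantum currencies does not help.

\begin{corollary}\label{cor:currency}
Let $l=1$ and $k=2$. For every countable family of boxes, there is a nondegenerate qubit box that is not heralded reversible, at any rate, with any finite tensor product of members of the family.
\end{corollary}

\begin{proof}
Assign to a box the sequence $c_s:=\Tr[\rho\,C_{(1,\ldots,1,2)}(\bs)]$, $s\geq1$, in which the label $1$ occurs $2s$ times. By additivity and \eqref{eq:cons2}, the sequences of all boxes that are heralded reversible with such products lie in a vector space of countable dimension. Let $\mathsf{X}$ and $\mathsf{Z}$ be the Pauli matrices, and take $\rho=|+\rangle\langle+|$, $\sigma_1\propto e^{g\mathsf{Z}/2}$, and $\sigma_2\propto e^{\mathsf{X}}$. Then $c_s=g^{2s}$. As $g$ ranges over $(0,\infty)$, these are uncountably many linearly independent sequences.
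\end{proof}

\section{Conclusion}

For finite boxes with full-rank references and distinct initial states, we have determined the heralded conversion rate, and we have shown that reproducing the references exactly adds only the constraint $R_0$. We have also classified the reversible transformations between nondegenerate boxes. The single relative entropy of the two-state theory is replaced by a family indexed by patterns on a circle, and the corresponding conserved quantities are indexed by a Lie algebra.

Several questions remain. Our estimates use the condition numbers of the references, so references with different supports need a further argument. The infimum in \eqref{eq:Gamma} is over an infinite-dimensional set, and we do not know how many arcs are needed to approximate it well. It would also be of interest to find the optimal error exponents and second-order terms, and to treat a continuum of exactly reproduced references, for which our repair step is not available.

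\appendix

\section{Background}\label{app:background}

\subsection{Cited results}

Integrals and measures on $\mathbb{T}$ refer to normalized arc length, and $\Vert\cdot\Vert$ is the Euclidean or operator norm.

\textit{Factorization} \cite{WM57}. Let $W$ be a measurable matrix function on $\mathbb{T}$ with $cI\leq W\leq CI$ for constants $c,C>0$. Then there is a holomorphic matrix function $K$ on the open unit disc, with $K$ and $K^{-1}$ bounded, whose boundary values satisfy $KK^\dag=W$ almost everywhere.

\textit{Analytic discs} \cite{Pol93}. The polynomial hull of a compact set $\mathcal{K}\subset\mathbb{C}^d$ consists of the points $\xi$ such that $|f(\xi)|\leq\sup_{\mathcal{K}}|f|$ for all holomorphic polynomials $f$. Let $\xi$ be such a point, and fix an open ball containing $\mathcal{K}$. For every neighborhood $U$ of $\mathcal{K}$ and every $\eta>0$, there is a continuous map $f$ from the closed unit disc into the ball, holomorphic in the interior, such that $f(0)=\xi$ and $f(z)\in U$ for all $z\in\mathbb{T}$ outside a set of measure at most $\eta$.

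\textit{Pseudo-continuity} \cite[Lemma~3]{WW19}. The Petz--R\'enyi relative entropy $D_\alpha(\rho\Vert M):=\frac{1}{\alpha-1}\log\Tr[\rho^\alpha M^{1-\alpha}]$ tends to $D(\rho\Vert M)$ as $\alpha\to1$. For states $\rho$ and $\rho'$, a positive definite $M$, and $t\in(0,1)$,
\begin{equation}
D_{1+t}(\rho\Vert M)-D_{1-t}(\rho'\Vert M)\geq\frac2t\log\left(1-\tfrac12\Vert\rho-\rho'\Vert_1\right).\label{eq:pseudo}
\end{equation}
The cited lemma has $\Tr[M]=1$, but the left-hand side does not change when $M$ is rescaled.

\subsection{Properties of means}

We first check that \eqref{eq:circle} defines a mean. Let $K$ and $K'$ be factors for $\bX$ and $\bY$. The hypotheses of (M1) imply that $\Vert K'^{-1}V^\dag K\Vert\leq1$ almost everywhere on $\mathbb{T}$. By the maximum principle the same holds at the origin, which is the conclusion of (M1). Taking $V=I$ and $\bY=\bX$ shows that $G_a$ does not depend on the choice of factor. Property (M2) holds because $K\otimes K'$ and $K\oplus K'$ are again factors. Property (M3) holds because $\log|K|$ is bounded and harmonic in the scalar case.

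If $f$ is a bounded holomorphic vector function on the disc, then $\log\Vert K^{-1}f\Vert^2$ is subharmonic and bounded from above. Therefore
\begin{equation}
\log\langle f(0)|G_a(\bX)^{-1}|f(0)\rangle\leq\int_{\mathbb{T}}\log\langle f(z)|X_{a(z)}^{-1}|f(z)\rangle.\label{eq:subharmonic}
\end{equation}
Since multiplication by $K^{-1}$ is a bijection of the Hardy space $H^2$, we also have
\begin{equation}
\langle v|G_a(\bX)^{-1}|v\rangle=\min_{f\in H^2:\,f(0)=v}\int_{\mathbb{T}}\langle f(z)|X_{a(z)}^{-1}|f(z)\rangle.\label{eq:szego}
\end{equation}

Now let $F$ be any mean. Applying (M1) to a unitary and to its inverse shows that $F$ is unitarily covariant. With (M2) and (M3), this has two consequences: $F(\bX)=\prod_jX_j^{\theta_j}$ for commuting tuples, and a vector fixed by every $X_j$ is fixed by $F(\bX)$. The vector $\sum_s|s\rangle|s\rangle$ is fixed by each $X_j\otimes X_j^{-T}$, and hence by $F(\bX)\otimes F(\bX^{-T})$. This gives the duality
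\begin{equation}
F(\bX^{-T})=F(\bX)^{-T}.\label{eq:duality}
\end{equation}

Substituting means into the arguments of a mean gives a mean, directly from the definition. The one-variable circle mean of weight $s\in(0,1]$ is $X\mapsto X^s$. Thus $F^s$ is a mean of total weight $s\theta$, and $D_{F^s}=D_F$.

\section{Data processing and strong converse}\label{app:converse}

The following proof adapts Petz's argument with relative modular operators \cite{Petz86}.

\begin{lemma}\label{lem:dp}
Let $F$ be a mean, $\rho$ a state, and $\mathcal{N}$ a channel. Let $\bX$ and $\bY$ be positive definite tuples with $\mathcal{N}(X_j)\leq Y_j$ for all $j$. Then, for $0<t\leq\theta$,
\begin{equation}
D_{1+t}\big(\mathcal{N}(\rho)\Vert F(\bY)^{1/\theta}\big)\leq D_{1+t}\big(\rho\Vert F(\bX)^{1/\theta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $F$ by $F^{t/\theta}$, we may assume that $t=\theta$. Put $\tau:=\mathcal{N}(\rho)$, and take inverses of $\rho$ and $\tau$ on their supports. Let $\mathcal{H}_\rho$ be the Hilbert--Schmidt space of matrices $Z$ with $Z=Z\Pi_\rho$, where $\Pi_\rho$ is the support projection. On it define the positive definite operators $\Delta_j(Z):=X_jZ\rho^{-1}$. Define $\mathcal{H}_\tau$ and $\Delta'_j(Z):=Y_jZ\tau^{-1}$ in the same way.

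Let $V:\mathcal{H}_\tau\to\mathcal{H}_\rho$ be given by $V(Z):=\mathcal{N}^\dag(C)\rho^{1/2}$, where $C:=Z\tau^{-1/2}$. The Schwarz inequality for $\mathcal{N}^\dag$ gives
\begin{align}
\langle VZ,VZ\rangle&\leq\Tr[\tau C^\dag C]=\langle Z,Z\rangle,\\
\langle VZ,\Delta_jVZ\rangle&=\Tr[X_j\mathcal{N}^\dag(C)\Pi_\rho\mathcal{N}^\dag(C)^\dag]\leq\Tr[Y_jCC^\dag]=\langle Z,\Delta'_jZ\rangle.
\end{align}
By (M1), $V^\dag F(\bD)V\leq F(\bD')$, which is equivalent to $VF(\bD')^{-1}V^\dag\leq F(\bD)^{-1}$. We have $V^\dag(\rho^{1/2})=\tau^{1/2}$, and (M2) gives $F(\bD)(Z)=F(\bX)Z\rho^{-\theta}$. Taking the expectation in the vector $\rho^{1/2}$, we find that
\begin{equation}
\Tr[\tau^{1+\theta}F(\bY)^{-1}]\leq\Tr[\rho^{1+\theta}F(\bX)^{-1}],\label{eq:Qdp}
\end{equation}
which is the claim.
\end{proof}

Letting $t\to0$ gives data processing for $D_F$. Apply it to a fixed informationally complete measurement $\mathcal{M}$. The measured references commute, and so
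\begin{equation}
D_F(\rho\Vert\bs)\geq\min_jD(\mathcal{M}(\rho)\Vert\mathcal{M}(\sigma_j))\geq0.\label{eq:positive}
\end{equation}
The middle term does not depend on $F$, and it is positive if $\rho$ differs from every reference.

\begin{proposition}\label{prop:converse}
Let $x$ and $y$ be arbitrary boxes, $F$ a mean, and $0<t<\theta$. Every heralded $(n,m,\varepsilon)$ protocol with $\varepsilon<1$ satisfies, for each $i$,
\begin{equation}
-\log(1-\varepsilon)\geq\frac t2\left[m\,D_{1-t}\big(\tau_i\Vert F(\bo)^{1/\theta}\big)-n\,D_{1+t}\big(\rho_i\Vert F(\bs)^{1/\theta}\big)\right].\label{eq:converse}
\end{equation}
\end{proposition}

\begin{proof}
Complete $\Phi$ to the channel $\mathcal{N}(Z):=\Phi(Z)\oplus(\Tr[Z]-\Tr[\Phi(Z)])$. Then $\mathcal{N}(\sigma_j^{\otimes n})\leq Y_j:=\omega_j^{\otimes m}\oplus1$, and $\mathcal{N}(\rho_i^{\otimes n})$ is within normalized trace distance $\varepsilon$ of $\tau_i^{\otimes m}\oplus0$. Apply Lemma~\ref{lem:dp}, then \eqref{eq:pseudo} with $M=F(\bY)^{1/\theta}$, and evaluate both sides with (M2).
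\end{proof}

If $R\,D_F(\tau_i\Vert\bo)>D_F(\rho_i\Vert\bs)$ and $t$ is small, then the right-hand side of \eqref{eq:converse} is at least $\gamma n$ for all $m\geq nR$, with some $\gamma>0$. This proves the strong converse in Theorem~\ref{thm:rate}. It also shows that $R_h$ is at most the infimum of the ratios over all means, which is at most $\Gamma$. Since $R\leq\min\{R_0,R_h\}$ by definition, only achievability remains.

\section{The spectrum of a sum of tensor powers}\label{app:spectrum}

\begin{proposition}\label{prop:spectrum}
Let $\bX$ be a positive definite tuple, let $\varrho$ be a state, and let
\begin{equation}
\lambda<c:=\inf_a\left\{-\frac{1}{\theta(a)}\Tr[\varrho\log G_a(\bX)]\right\},
\end{equation}
where $\theta(a)$ is the total weight of $G_a$. Let $\Pi_n$ be the spectral projection of $\sum_jX_j^{\otimes n}$ for the interval $[0,e^{-n\lambda}]$. Then there is $\gamma>0$ such that $\Tr[\varrho^{\otimes n}(I-\Pi_n)]\leq e^{-\gamma n}$ for all large $n$.
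\end{proposition}

\begin{proof}
Replacing $\varrho$ by a purification and $X_j$ by $X_j\otimes I$, we may assume that $\varrho=|\xi\rangle\langle\xi|$. Multiplying all $X_j$ by a common constant shifts $\lambda$ and $c$ equally, and so we may also assume that $\lambda<0<c$. Fix $\delta>0$, to be chosen in Step~3.

\textit{Step 1: separation from a polynomial hull.} Let $\mathbb{B}$ be the closed unit ball, and put
\begin{equation}
\mathcal{K}:=e^{-\delta}\mathbb{B}\cup\bigcup_{j=1}^kX_j^{1/2}\mathbb{B}.
\end{equation}
We claim that $\xi$ is not in the polynomial hull of $\mathcal{K}$. Suppose that it is. For each $\eta>0$, Poletsky's theorem gives a disc $f$, bounded independently of $\eta$, with $f(0)=\xi$ and $f(z)\in e^\eta\mathcal{K}$ outside a subset of $\mathbb{T}$ of measure $\eta$. Let $a(z)$ be the least $j\geq1$ with $f(z)\in e^\eta X_j^{1/2}\mathbb{B}$, and let $a(z):=0$ if there is none. Write $\theta=\theta(a)$, and set $G_a=I$ if $\theta=0$. The definition of $c$, Jensen's inequality, and \eqref{eq:subharmonic} give
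\begin{equation}
c\theta\leq-\langle\xi|\log G_a(\bX)|\xi\rangle\leq\log\langle\xi|G_a(\bX)^{-1}|\xi\rangle\leq-2\delta(1-\theta)+C\eta,
\end{equation}
with $C$ independent of $\eta$. Hence $\min\{c,2\delta\}\leq C\eta$, which is false for small $\eta$.

\textit{Step 2: a vector with a small overlap.} By Step~1, there is a polynomial $f$ with $\sup_{\mathcal{K}}|f|\leq1<|f(\xi)|$. The set $\mathcal{K}$ is invariant under multiplication by phases, so that every homogeneous part of $f^s$ is bounded by one on $\mathcal{K}$. There are only $O(s)$ such parts. For large $s$, one of them therefore has modulus greater than one at $\xi$, and it cannot be the constant part. Normalize it to equal one at $\xi$. Multiplying its powers by a bounded number of factors $\langle\xi|v\rangle$, we obtain for every $n$ a homogeneous polynomial $f_n(v)$ of degree $n$, with $f_n(\xi)=1$ and $\sup_{\mathcal{K}}|f_n|$ bounded independently of $n$.

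Write $f_n(v)=\langle\psi_n|v^{\otimes n}\rangle$ with $\psi_n$ in the symmetric subspace. The projection onto this subspace is its dimension, a polynomial in $n$, times the average of $|v\rangle\langle v|^{\otimes n}$ over unit vectors. Applying this to $\psi_n$ and to $(X_j^{1/2})^{\otimes n}\psi_n$ gives
\begin{equation}
\langle\xi^{\otimes n}|\psi_n\rangle=1,\qquad\Vert\psi_n\Vert\leq\poly(n)e^{\delta n},\qquad\langle\psi_n|X_j^{\otimes n}|\psi_n\rangle\leq\poly(n).\label{eq:weak}
\end{equation}

\textit{Step 3: amplification.} We suppress the part of $\psi_n$ orthogonal to $\xi^{\otimes n}$ with a polynomial of low degree. Such polynomials go back to \cite{KLS96,BCWZ99}, and they are used in a similar way in the blowing-up argument of \cite{BT26}.

Let $\beta\in(0,1/4)$ satisfy $\beta\log(e/\beta^4)<1$, and put $u:=\lceil\beta^4n\rceil$ and $v:=\lceil\beta n\rceil$. The Chebyshev polynomial $T$ of degree $v$ for the interval $[u,n]$, normalized by $T(0)=1$, satisfies $|T|\leq2e^{-2v\sqrt{u/n}}$ on that interval. Define
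\begin{equation}
g(t):=T(t)\prod_{s=1}^u(1-t/s).
\end{equation}
Then $g(0)=1$. For large $n$, the degree of $g$ is at most $2\beta n$, and
\begin{equation}
|g(t)|\leq2e^{-2\beta^3n}(en/u)^u\leq e^{-\beta^3n}\qquad(t=1,\ldots,n).
\end{equation}

Let $E_s$ be the projection $I-|\xi\rangle\langle\xi|$ on the $s$th factor, and let $N:=\sum_sE_s$. Its kernel is spanned by $\xi^{\otimes n}$. Choose $\delta:=\beta^3/2$ and put $\psi'_n:=g(N)\psi_n$. By \eqref{eq:weak},
\begin{equation}
\Vert\psi'_n-\xi^{\otimes n}\Vert\leq\poly(n)e^{-\beta^3n/2}.\label{eq:close}
\end{equation}
Newton's interpolation formula gives
\begin{equation}
g(N)=\sum_{p\leq2\beta n}g_p\binom Np=\sum_{p\leq2\beta n}g_p\sum_{|\mathcal{S}|=p}\prod_{s\in\mathcal{S}}E_s,
\end{equation}
where $g_p$ is the $p$th forward difference of $g$ at zero, so that $|g_p|\leq2^p$. Put $\kappa:=\max_j\Vert X_j^{1/2}\Vert\Vert X_j^{-1/2}\Vert$, and let $h$ be the binary entropy. Then
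\begin{equation}
\big\Vert(X_j^{1/2})^{\otimes n}g(N)(X_j^{-1/2})^{\otimes n}\big\Vert\leq e^{nb(\beta)},\qquad b(\beta):=h(2\beta)+2\beta\log(2\kappa).
\end{equation}
Together with \eqref{eq:weak}, this gives
\begin{equation}
\Vert(I-\Pi_n)\psi'_n\Vert^2\leq e^{n\lambda}\sum_j\langle\psi'_n|X_j^{\otimes n}|\psi'_n\rangle\leq\poly(n)e^{n(\lambda+2b(\beta))}.\label{eq:tail}
\end{equation}
Since $\lambda<0$ and $b(\beta)\to0$ as $\beta\to0$, we can fix $\beta$, and with it $\delta$, so that $\lambda+2b(\beta)<0$. The claim follows from \eqref{eq:close} and \eqref{eq:tail}.
\end{proof}

\section{Achievability}\label{app:direct}

\subsection{Heralded protocols}

\begin{proposition}\label{prop:heralded}
Let $(\rho;\bs)$ and $(\tau;\bo)$ be boxes with $\inf_a[D_a(\rho\Vert\bs)-D_a(\tau\Vert\bo)]>0$. Then there is $c>0$ such that, for all large $n$, some completely positive, trace non-increasing map $\Phi$ satisfies
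\begin{equation}
\Vert\Phi(\rho^{\otimes n})-\tau^{\otimes n}\Vert_1\leq e^{-cn},\qquad\Phi(\sigma_j^{\otimes n})\leq e^{-cn}\omega_j^{\otimes n}\quad\text{for all }j.
\end{equation}
\end{proposition}

\begin{proof}
Put $\varrho:=\rho\otimes\tau^T$ and $X_j:=\sigma_j\otimes\omega_j^{-T}$. By (M2) and \eqref{eq:duality},
\begin{equation}
-\frac{1}{\theta(a)}\Tr[\varrho\log G_a(\bX)]=D_a(\rho\Vert\bs)-D_a(\tau\Vert\bo)+S(\rho)-S(\tau).
\end{equation}
Thus Proposition~\ref{prop:spectrum} applies with $\lambda=S(\rho)-S(\tau)+g$ for some $g>0$. Let $\Pi=\Pi_n$ and $\gamma$ be as given there, and fix $\eta>0$ with $2\eta<\min\{g,\gamma\}$. Since each $X_j$ is a product operator, $\Pi$ commutes with the permutations of $A^n$ and, separately, with those of $B^n$. This symmetry will turn bounds on traces into operator inequalities.

\textit{Typical projections.} Let $Z_A$ project onto those isotypic components of the symmetric group in $A^n$ whose irreducible representations have dimension at least $e^{n(S(\rho)-\eta)}$. If $Y\geq0$ is permutation invariant and supported in $Z_A$, then each nonzero eigenvalue of $Y$ has at least this multiplicity. Hence
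\begin{equation}
\Vert Y\Vert\leq e^{-n(S(\rho)-\eta)}\Tr[Y].\label{eq:mult}
\end{equation}
By Schur--Weyl duality, $A^n$ is a sum of polynomially many irreducible representations, counted with multiplicity. So $I-Z_A$ has rank at most $\poly(n)e^{n(S(\rho)-\eta)}$. The eigenvalues of $\rho^{\otimes n}$ that are not between $e^{-n(S(\rho)+\eta/2)}$ and $e^{-n(S(\rho)-\eta/2)}$ have exponentially small total weight. It follows that $\Tr[(I-Z_A)\rho^{\otimes n}]$ is exponentially small.

Let $P$ be the product of $Z_A$ and the spectral projection $\{\rho^{\otimes n}\geq e^{-n(S(\rho)+\eta)}\}$, which commute. Then $\Tr[P\rho^{\otimes n}]$ is exponentially close to one. Define $Z_B$ like $Z_A$, with $S(\tau)$ in place of $S(\rho)$. It satisfies the analogue of \eqref{eq:mult}, it commutes with all tensor powers, and $Z_B^T=Z_B$.

\textit{The map.} For $J\geq0$ on $A^nB^n$, let $\Phi_J(Y):=(\Tr_{A^n}[J(Y\otimes I)])^T$. This map is completely positive, since its Choi operator is $J^T$, and it is trace non-increasing if $\Tr_{B^n}[J]\leq I$. Define
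\begin{equation}
J_0:=P\otimes Z_B(\tau^T)^{\otimes n},\qquad J:=\Pi J_0\Pi,\qquad J':=(I-\Pi)J_0(I-\Pi).
\end{equation}
All three are invariant under both permutation actions and supported in $Z_A\otimes Z_B$. Moreover,
\begin{equation}
J_0\leq e^{n(S(\rho)+\eta)}\varrho^{\otimes n}.\label{eq:J0}
\end{equation}

\textit{The references.} The operator $Y_j:=(\omega_j^{-1/2})^{\otimes n}\Phi_J(\sigma_j^{\otimes n})(\omega_j^{-1/2})^{\otimes n}$ is permutation invariant and supported in $Z_B$. Since $\Pi X_j^{\otimes n}\Pi\leq e^{-n\lambda}I$, we have
\begin{equation}
\Tr[Y_j]=\Tr[JX_j^{\otimes n}]\leq e^{-n\lambda}\Tr[J_0]\leq e^{n(S(\tau)-g+\eta)}.
\end{equation}
The analogue of \eqref{eq:mult} now gives
\begin{equation}
\Phi_J(\sigma_j^{\otimes n})\leq e^{-n(g-2\eta)}\omega_j^{\otimes n}.
\end{equation}

\textit{Normalization.} By \eqref{eq:J0} and Proposition~\ref{prop:spectrum}, $\Tr[J']\leq e^{n(S(\rho)+\eta-\gamma)}$. By \eqref{eq:mult}, therefore, $\Tr_{B^n}[J']\leq s^2I$ with $s:=e^{-n(\gamma-2\eta)/2}$. From $J_0^{1/2}=\Pi J_0^{1/2}+(I-\Pi)J_0^{1/2}$, we get
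\begin{equation}
J\leq(1+s)J_0+(1+s^{-1})J',\qquad J_0\leq(1+s)J+(1+s^{-1})J'.\label{eq:two}
\end{equation}
The first inequality gives $\Tr_{B^n}[J]\leq(1+s)^2I$. So $\Phi:=(1+s)^{-2}\Phi_J$ is trace non-increasing.

\textit{The signal.} The second inequality in \eqref{eq:two} gives
\begin{equation}
\Tr[P\rho^{\otimes n}]\,Z_B\tau^{\otimes n}\leq(1+s)^3\Phi(\rho^{\otimes n})+(1+s^{-1})\Phi_{J'}(\rho^{\otimes n}),
\end{equation}
and the last term has trace at most $s+s^2$. Hence $\tau^{\otimes n}\leq\Phi(\rho^{\otimes n})+E$ for some $E\geq0$ of exponentially small trace. Since $\Tr[\Phi(\rho^{\otimes n})]\leq1$, we conclude that $\Vert\Phi(\rho^{\otimes n})-\tau^{\otimes n}\Vert_1\leq2\Tr[E]$.
\end{proof}

Now let $x$ be nondegenerate, write $\Gamma=\Gamma(x\to y)$, and let $0<R<\Gamma$. Choose positive integers $p$ and $q$ with $R<p/q<\Gamma$. For all $i$ and $a$,
\begin{equation}
qD_a(\rho_i\Vert\bs)-pD_a(\tau_i\Vert\bo)\geq(q-p/\Gamma)D_a(\rho_i\Vert\bs),
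\end{equation}
and this is bounded away from zero by \eqref{eq:positive}. So Proposition~\ref{prop:heralded} applies, for each $i$, to the boxes $(\rho_i^{\otimes q};\bs^{\otimes q})$ and $(\tau_i^{\otimes p};\bo^{\otimes p})$.

The signals are distinct, and so measuring a small fixed fraction of the copies identifies $i$ with exponentially small error. We apply the map for the guessed value of $i$ to the other copies. On a reference, the result is a convex combination of the outputs of these maps, which obeys the same operator bound. After discarding surplus copies, we have the following. For all large $m$, and with $n=\lceil m/R\rceil$, there is a completely positive, trace non-increasing $\Phi$ such that, for all $i$ and $j$,
\begin{equation}
\Vert\Phi(\rho_i^{\otimes n})-\tau_i^{\otimes m}\Vert_1\leq e^{-cm},\qquad\Phi(\sigma_j^{\otimes n})\leq\tfrac12\omega_j^{\otimes m},\label{eq:block}
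\end{equation}
where $c>0$ does not depend on $m$. This proves that $R_h(x\to y)=\Gamma$. With Appendix~\ref{app:converse}, it also proves the last sentence of Theorem~\ref{thm:rate}.

\subsection{Reproducing the references exactly}

We need a quantitative form of the familiar device of inverting a confusion matrix (see, e.g., \cite[Lemma~2.2]{Roy26}).

\begin{lemma}\label{lem:repair}
Let $\sigma_1,\ldots,\sigma_k$ be distinct states. There is a constant $C$ with the following property. If $\nu_1,\ldots,\nu_k$ are states in any dimension with $\nu_i\leq\mu\nu_j$ for all $i,j$, and if $N\geq C(1+\log\mu)$, then some channel maps $\sigma_j^{\otimes N}$ to $\nu_j$ for all $j$.
\end{lemma}

\begin{proof}
Measure the copies so as to identify $j$ with exponentially small error, and let $T_{ji}$ be the probability of guessing $i$ given $j$. In the norm given by the largest absolute row sum, $\Vert T-I\Vert\leq1/(2\mu)$ if $C$ is large enough. Then $T^{-1}=I+E$ with $\Vert E\Vert\leq1/\mu$, and the rows of $E$ sum to zero. Each $\nu'_i:=\nu_i+\sum_jE_{ij}\nu_j$ has trace one and satisfies $\nu'_i\geq(1-\mu\Vert E\Vert)\nu_i\geq0$. Preparing $\nu'_i$ upon the guess $i$ produces $\sum_iT_{ji}\nu'_i=\nu_j$.
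\end{proof}

Let $0<R<\min\{R_0,\Gamma\}$, let $m$ be large, and put $n=\lceil m/R\rceil$. Let $\Phi$ be as in \eqref{eq:block}. Taking tensor powers of a channel in the definition of $R_0$ and discarding surplus copies gives a channel $\mathcal{E}$ with $\mathcal{E}(\sigma_j^{\otimes n})=\omega_j^{\otimes m}$. Define
\begin{equation}
\Omega_j:=\omega_j^{\otimes m},\qquad\phi_j:=\Phi(\sigma_j^{\otimes n}),\qquad\nu_j:=\frac{\Omega_j-\phi_j}{1-\Tr[\phi_j]}.
\end{equation}
By \eqref{eq:block}, $\frac12\Omega_j\leq\nu_j\leq2\Omega_j$. Choose $\mu_0$ with $\omega_i\leq\mu_0\omega_j$ for all $i,j$. Lemma~\ref{lem:repair} applies with $\mu=4\mu_0^m$. It gives a channel $\mathcal{R}$ that prepares $\nu_j$ from $C_1m$ copies of $\sigma_j$, where the integer $C_1$ depends only on $\bs$ and $\bo$.

Fix an integer $L$. Divide the input into $L$ blocks of $n$ copies and one reserve of $C_1m$ copies. Apply the heralded protocol $\Phi$ to the blocks in turn. If it never aborts, output the $L$ results. If it first aborts on block $t$, keep the earlier results, fill position $t$ by applying $\mathcal{R}$ to the reserve, and apply $\mathcal{E}$ to all later blocks. This procedure is a channel. On the $j$th reference its output is
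\begin{equation}
\phi_j^{\otimes L}+\sum_{t=1}^L\phi_j^{\otimes(t-1)}\otimes(\Omega_j-\phi_j)\otimes\Omega_j^{\otimes(L-t)}=\Omega_j^{\otimes L},
\end{equation}
because the sum telescopes. On the $i$th signal its output is a state that dominates $\Phi(\rho_i^{\otimes n})^{\otimes L}$. Its normalized trace distance to $\tau_i^{\otimes mL}$ is therefore at most
\begin{equation}
\big\Vert\tau_i^{\otimes mL}-\Phi(\rho_i^{\otimes n})^{\otimes L}\big\Vert_1\leq Le^{-cm}.
\end{equation}
As $m\to\infty$, the rate $Lm/(Ln+C_1m)$ tends to $(1/R+C_1/L)^{-1}$, which is arbitrarily close to $R$ for large fixed $L$. Other input lengths are handled by discarding copies. This completes the proof of Theorem~\ref{thm:rate}.

\section{Means and the Lie algebra of the references}\label{app:lie}

\begin{lemma}\label{lem:bracket}
Let $a$ assign the labels $1$, $2$, $0$ to three consecutive arcs of equal length, in counterclockwise order. There is a constant $\kappa_0>0$ such that, for Hermitian matrices $u$ and $v$,
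\begin{equation}
\log G_a(e^{\epsilon u},e^{\epsilon v})=\frac\epsilon3(u+v)-\kappa_0\epsilon^2\,\mathrm{i}[u,v]+O(\epsilon^3).\label{eq:bracket}
\end{equation}
\end{lemma}

\begin{proof}
The boundary weight is $e^{\epsilon H(z)}$, where $H$ takes the values $u$, $v$, $0$. Let $H_p$ be its Fourier coefficients. By \eqref{eq:szego}, $G_a^{-1}$ is the Schur complement, onto the constant functions, of the block Toeplitz operator with symbol $e^{-\epsilon H}$. This operator is $I+O(\epsilon)$ in norm, and so
\begin{equation}
G_a^{-1}=I-\epsilon H_0+\frac{\epsilon^2}2\sum_{p\in\mathbb{Z}}H_pH_{-p}-\epsilon^2\sum_{p\geq1}H_{-p}H_p+O(\epsilon^3).
\end{equation}
Hence $\log G_a=\epsilon H_0-\frac{\epsilon^2}2\sum_{p\geq1}[H_p,H_{-p}]+O(\epsilon^3)$. We have $H_0=(u+v)/3$. For $p\neq0$, we have $H_p=c_p(u+e^{-2\pi\mathrm{i}p/3}v)$ with $|c_p|^2=\sin^2(\pi p/3)/(\pi p)^2$. It follows that $[H_p,H_{-p}]=2|c_p|^2\sin(2\pi p/3)\,\mathrm{i}[u,v]$, and
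\begin{equation}
\kappa_0=\frac{3\sqrt3}{8\pi^2}\left(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\right)>0.
\end{equation}
\end{proof}

\begin{proposition}\label{prop:lie}
Let $\bX$ be a positive definite tuple. Let $\mathfrak{g}$ be the real Lie algebra of Hermitian matrices generated by $h_j:=\log X_j$ under the bracket $\mathrm{i}[\cdot,\cdot]$. Let $\mathcal{C}$ be the closure of $\{t\log F(\bX):t>0,\ F\text{ a mean}\}$. Then $\mathcal{C}$ is a convex cone whose linear span is $\mathfrak{g}$.
\end{proposition}

\begin{proof}
Let $u=t_1\log F_1(\bX)$ and $v=t_2\log F_2(\bX)$. For small $\epsilon>0$, the left-hand side of \eqref{eq:bracket} is the logarithm of the mean $G_a(F_1^{\epsilon t_1},F_2^{\epsilon t_2})$ at $\bX$. The first-order term shows that $u+v\in\mathcal{C}$, so that $\mathcal{C}$ is a convex cone. The second-order term shows that $\mathrm{i}[u,v]$ lies in its span. The span is thus a Lie algebra. It contains each $h_j$, and hence it contains $\mathfrak{g}$.

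For the opposite inclusion, we use two standard facts \cite{Knapp}. A Lie algebra of Hermitian matrices is the direct sum $\mathfrak{z}\oplus\mathfrak{s}$ of its center and a semisimple ideal, and the group $\mathsf{G}$ generated by $e^{\mathrm{i}\mathfrak{s}}$ is compact. Write $h_j=z_j+s_j$ accordingly, and let $F$ be a mean. Decomposing into joint eigenspaces of the $z_j$, we obtain from (M2) and (M3) that
\begin{equation}
\log F(\bX)=\sum_j\theta_jz_j+\Lambda,\qquad\Lambda:=\log F(e^{s_1},\ldots,e^{s_k}).
\end{equation}
It remains to prove that $\Lambda\in\mathfrak{s}$.

For an invertible matrix $Y$, put $\pi_{p,q}(Y):=Y^{\otimes p}\otimes(Y^{-T})^{\otimes q}$. Let $\psi$ be a vector fixed by $\pi_{p,q}(\mathsf{G})$. It is annihilated by the derived representation of $\mathfrak{s}$, and so it is fixed by each $\pi_{p,q}(e^{s_j})$. It is then fixed by the mean of these matrices, which equals $\pi_{p,q}(e^\Lambda)$ by (M2) and \eqref{eq:duality}. Hence it is fixed by $\pi_{p,q}(e^{\mathrm{i}t\Lambda})$ for all real $t$.

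Let $\mathsf{G}'$ be the closed group generated by $\mathsf{G}$ and the $e^{\mathrm{i}t\Lambda}$. We have shown that $\mathsf{G}$ and $\mathsf{G}'$ have the same invariant vectors in each $\pi_{p,q}$. The Haar average of $\pi_{p,q}$ is the projection onto these vectors. So the two Haar measures agree on all polynomials in the matrix entries and their conjugates, and they are equal by the Stone--Weierstrass theorem. Thus $\mathsf{G}'=\mathsf{G}$ and $\Lambda\in\mathfrak{s}$.
\end{proof}

\section{Reversible transformations}\label{app:rev}

\subsection{Conservation laws}

We prove Theorem~\ref{thm:rev}(a). By Proposition~\ref{prop:converse}, applied in both directions, heralded reversibility at rate $r$ implies that
\begin{equation}
D_F(\rho_i\Vert\bs)=r\,D_F(\tau_i\Vert\bo)\qquad\text{for all }i\text{ and all means }F.\label{eq:allF}
\end{equation}
This implication holds for arbitrary boxes. For nondegenerate boxes, its converse follows from Theorem~\ref{thm:rate}.

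Apply Proposition~\ref{prop:lie} to $X_j:=\sigma_j\oplus\omega_j\oplus e$, where the last block is the number $e$. On block diagonal matrices, define the linear functionals
\begin{equation}
\ell_i(u\oplus v\oplus t):=\Tr[\rho_iu]-r\Tr[\tau_iv]+t\,\big(S(\rho_i)-rS(\tau_i)\big).
\end{equation}
Since $\log F(\bX)=\log F(\bs)\oplus\log F(\bo)\oplus\theta$, we have
\begin{equation}
\ell_i(\log F(\bX))=-\theta\left[D_F(\rho_i\Vert\bs)-r\,D_F(\tau_i\Vert\bo)\right].
\end{equation}
So \eqref{eq:allF} holds if and only if every $\ell_i$ vanishes on $\mathfrak{g}$. Up to powers of $\mathrm{i}$, this Lie algebra is spanned by the $\log X_j$ and the matrices $C_w(\bs)\oplus C_w(\bo)\oplus0$. Vanishing on the former is \eqref{eq:cons1}, and vanishing on the latter is \eqref{eq:cons2}.

The span of the generators and of the commutators of length at most $s$ grows strictly with $s$ until it equals $\mathfrak{g}$. Since $\dim\mathfrak{g}\leq d_A^2+d_B^2+1$, the stated bound on the length follows.

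\subsection{Rigidity of the references}

\begin{proposition}\label{prop:rigid}
Let $\bs$ and $\bo$ be tuples of $k\geq2$ positive definite states with $\omega_1\neq\omega_2$. Suppose that $R_0(\bs\to\bo)\geq r$ and $R_0(\bo\to\bs)\geq1/r$ for some $r\in(0,\infty)$. Then $r$ is rational, and whenever $r=p/q$, there are channels taking $\bs^{\otimes q}$ to $\bo^{\otimes p}$ and back.
\end{proposition}

\begin{proof}
The quantity $Q_F(\bs):=\Tr[\sigma_1^{1+\theta}F(\bs)^{-1}]$ is multiplicative. By \eqref{eq:Qdp}, it does not increase under channels and it is at least one. The hypothesis therefore gives
\begin{equation}
Q_F(\bs)=Q_F(\bo)^r\qquad\text{for every mean }F.\label{eq:Qequal}
\end{equation}

\textit{Rationality.} Consider the entire functions $f(s):=\Tr[\sigma_1^{1+s}\sigma_2^{-s}]$ and $g(s):=\Tr[\omega_1^{1+s}\omega_2^{-s}]$. Taking $F(\bX)=X_2^s$ in \eqref{eq:Qequal} gives $f=g^r$ on $(0,1]$, and so $f'/f=rg'/g$ as meromorphic functions. The function $g$ has exponential type, is positive on the real line, and satisfies $g(0)=g(-1)=1$. If it had no zero, then it would be constant by Hadamard's factorization theorem, contradicting $g'(0)=D(\omega_1\Vert\omega_2)>0$. Comparing residues at a zero of $g$ shows that $r$ is rational. Replacing $\bs$ and $\bo$ by $\bs^{\otimes q}$ and $\bo^{\otimes p}$, we may assume that \eqref{eq:Qequal} holds with $r=1$.

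\textit{Traces of words.} On the two Hilbert--Schmidt spaces, let $\Delta_j(Z):=\sigma_jZ\sigma_1^{-1}$ and $\Delta'_j(Z):=\omega_jZ\omega_1^{-1}$. Apply Proposition~\ref{prop:lie} to $\bX:=\bD\oplus\bD'$. With $\xi:=\sigma_1^{1/2}\oplus0$ and $\xi':=0\oplus\omega_1^{1/2}$, define the entire function
\begin{equation}
\varphi(u):=\langle\xi,e^{-u}\xi\rangle-\langle\xi',e^{-u}\xi'\rangle.
\end{equation}
For $0<s\leq1$, we have $\varphi(s\log F(\bX))=Q_{F^s}(\bs)-Q_{F^s}(\bo)=0$. By analyticity this holds for all $s$, and so $\varphi$ vanishes on $\mathcal{C}$. A convex cone has nonempty interior in its span. Hence $\varphi$ vanishes on $\mathfrak{g}+\mathrm{i}\mathfrak{g}$.

For small complex exponents, the Baker--Campbell--Hausdorff formula shows that $X_{j_1}^{z_1}\cdots X_{j_s}^{z_s}$ is the exponential of an element of $\mathfrak{g}+\mathrm{i}\mathfrak{g}$. Its expectations in $\xi$ and $\xi'$ thus agree, and by analytic continuation they agree for all exponents. In particular,
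\begin{equation}
\Tr[\sigma_{j_1}^{z_1}\cdots\sigma_{j_s}^{z_s}]=\Tr[\omega_{j_1}^{z_1}\cdots\omega_{j_s}^{z_s}]\qquad\text{whenever }z_1+\cdots+z_s=1.\label{eq:words}
\end{equation}

\textit{The channel.} The remaining step is the usual argument with the minimal sufficient algebra, as in \cite{GJ07}. Let $\mathcal{B}$ be the unital $*$-algebra spanned by the products $\omega_{j_1}^{z_1}\cdots\omega_{j_s}^{z_s}$ with $z_1+\cdots+z_s=0$. For a formal linear combination $b$ of such products, \eqref{eq:words} gives
\begin{equation}
\Tr[\sigma_1b(\bs)^\dag b(\bs)]=\Tr[\omega_1b(\bo)^\dag b(\bo)].
\end{equation}
Since $\sigma_1>0$, the rule $\pi(b(\bo)):=b(\bs)$ is a well-defined unital $*$-homomorphism on $\mathcal{B}$. By \eqref{eq:words} again, $\Tr[\sigma_j\pi(Y)]=\Tr[\omega_jY]$ for all $Y\in\mathcal{B}$ and all $j$.

The algebra $\mathcal{B}$ is invariant under conjugation by $\omega_1^{\mathrm{i}t}$. By Takesaki's theorem \cite{Tak72}, there is therefore a conditional expectation $\mathbb{E}$ onto $\mathcal{B}$ that preserves the state $\omega_1$. Since $\omega_j\omega_1^{-1}\in\mathcal{B}$, we have for every matrix $Y$ that
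\begin{equation}
\Tr[\omega_j\mathbb{E}(Y)]=\Tr[\omega_1\mathbb{E}(Y\omega_j\omega_1^{-1})]=\Tr[\omega_jY].
\end{equation}
The adjoint of the unital completely positive map $\pi\circ\mathbb{E}$ is thus a channel that takes each $\sigma_j$ to $\omega_j$. Exchanging the roles of the two tuples gives the other channel.
\end{proof}

We can now prove Theorem~\ref{thm:rev}(b). Since $R\leq\min\{R_0,R_h\}$, reversibility at rate $r$ implies both heralded reversibility and the hypothesis of Proposition~\ref{prop:rigid}. This proves necessity. Conversely, the two channels give $R_0(\bs\to\bo)\geq r$ and $R_0(\bo\to\bs)\geq1/r$. Conditions \eqref{eq:cons1} and \eqref{eq:cons2} give \eqref{eq:allF}, so that $\Gamma(x\to y)=r$ and $\Gamma(y\to x)=1/r$. Theorem~\ref{thm:rate} then gives $R(x\to y)=r$ and $R(y\to x)=1/r$.

\end{document}
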